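# A Prophet Inequality for Sequential Fair Allocation with Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck carries a fixed amount of one divisible resource to $N$ locations, learns each demand on arrival, and aims to maximize the expected minimum fill rate. If the route is imposed, the best guarantee is known to be $1/N$ of the hindsight optimum, even for independent demands with known distributions. We show that a planner who may choose the route can guarantee a constant. Our policy visits the locations in uniformly random order and uses no distributional information. For every demand vector fixed before the route is drawn, it obtains in expectation at least $1-2/e\approx0.264$ of the hindsight optimum. No policy guarantees $0.307$ for all $N$, even with dynamic routing and known i.i.d. demands. For the expected logarithm of the ratio to the hindsight optimum, our policy guarantees $-\pi^2/6$, which is exactly optimal in the worst case over all $N$ and all demand vectors. We also show that routing by decreasing coefficient of variation can lose a factor arbitrarily close to $N$, and that $O(\log\log N)$ laps of any prescribed tour suffice for a smaller constant guarantee.

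**Key words:** Sequential Fair Allocation, Routing, Prophet Inequalities, Max-Min Fairness, Ballot Theorem

## 1. Introduction

A mobile pantry or relief convoy must decide how much to leave at each stop before it knows what later stops will need. A standard measure of its performance is the smallest fraction of demand met at any stop (Lien et al. 2014). With hindsight the problem is easy: give every stop the same fill rate. It is natural to ask how much of this hindsight value can be secured online.

When the order of the stops is given, the known answers are negative. Manshadi et al. (2023) showed that no constant fraction is attainable under correlated demands, and they measure performance against a benchmark based on mean demand instead. Dütting et al. (2026) showed that the best fraction is exactly $1/N$, even for independent demands with known distributions. Splitting the supply into $N$ equal parts already attains that fraction.

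A truck, however, can choose where to go next. Gao et al. (2026) optimize the route and the allocation jointly, and their experiments attribute most of the gain in fairness to the route. For two families of two-node instances under a proportional allocation rule, they prove that visiting nodes in decreasing order of coefficient of variation (CV) is optimal. They leave open both routing results for general instances and performance bounds for the CV rule. Their findings suggest the following questions.

> *Does control of the route remove the $1/N$ barrier? If so, how should the route be chosen, and how much must the planner know about demand?*

### 1.1. Main Contributions

**A Constant Guarantee.** We introduce a policy, Ballot-PPA, that draws a uniformly random route and rations against a running forecast of total demand. It uses no distributional information. For every fixed demand vector, it earns in expectation at least $1-2/e$ of the hindsight minimum fill rate (Theorem 3). Consequently, under any joint demand distribution, some static route is within this factor of the hindsight optimum, and hence of the best dynamic routing policy (Corollary 4). The same constant holds for every ex-post $\alpha$-fair welfare with $\alpha>0$ when agents arrive in random order (Corollary 5).

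**Limits on All Policies.** For large $N$, no policy guarantees $0.307$, even with dynamic routing and known i.i.d. demands (Theorem 6). Knowing the distributions and adapting the route can therefore raise the worst-case constant by at most $0.043$. For the expected logarithm of the ratio, Ballot-PPA is exactly minimax optimal over all $N$ and all demand vectors, with value $-\pi^2/6$ (Theorems 3 and 7).

**Restricted Routes.** The worst-case ratio of the decreasing-CV route is exactly $1/N$, even under optimal allocation and even against the best static route (Proposition 8). A random route may be long, so we also show that, for $N\ge3$, $\lceil\log_2\log_2N\rceil$ laps of any prescribed tour give a guarantee of $1/108$ (Theorem 9).

**Paper Organization.** Section 2 presents the model and the policy. Section 3 gives the guarantees, Section 4 the impossibility results, and Section 5 the results on restricted routes. Section 6 lists open questions. Complete proofs are in the appendices.

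### 1.2. Related Work

**Sequential Fair Allocation.** Lien et al. (2014) introduced the fill-rate model and the decreasing-CV rule. Manshadi et al. (2023) introduced projected proportional allocation (PPA), which splits the remaining supply between the current demand and the expected future demand. Our policy keeps that form and changes the forecast. Ma et al. (2025) improve ex-ante guarantees by driving a tour in a random direction. They note that a random order does not help ex-post objectives. This is true relative to the best route for known distributions. We use randomization to find a good route without knowing them.

**Fair Prophet Inequalities.** The closest work is Dütting et al. (2026), who study $\alpha$-fair welfare with independent values in a fixed order. Their case $\alpha=\infty$ is our objective without the cap on fill rates. They prove that the ex-post ratio is $1/N$ for every $\alpha>1$, and Proposition 8 adapts their geometric construction. For $\alpha\in(0,1)$ and known distributions, they obtain the ratio $e^{-\pi^2/6}$ through a Kullback–Leibler bound. The same number appears here in a different regime, where we show that it is the exact value of a logarithmic criterion.

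**Probabilistic Tools.** Lemma 2 is the ballot theorem of Takács (1967). The prior used for Theorem 7 is a standard device for making values uninformative in secretary problems (see Ferguson 1989). Theorem 6 exploits the scale-invariant limit of the gamma process (Tsilevich et al. 2001). The doubly exponential schedule in Theorem 9 resembles those of batched bandits (Perchet et al. 2016).

## 2. Model and Preliminaries

**Technical Notation.** We write $[N]=\{1,\dots,N\}$ and $a\wedge b=\min\{a,b\}$. The symbol $\gamma$ denotes Euler's constant. We use the conventions $0^0=1$ and $0\ln0=0$.

### 2.1. Problem Set-up

**Model Primitives.** We use the model of Gao et al. (2026). The truck starts with capacity $c_1=c>0$. Node $i\in[N]$ has demand $d_i>0$, and $S=\sum_id_i$. At stage $n$, the planner selects an unvisited node $\sigma_n$, observes its demand, and irrevocably allocates $x_n\in[0,c_n\wedge d_{\sigma_n}]$. The fill rate is $\beta_n=x_n/d_{\sigma_n}$, and the remaining capacity is $c_{n+1}=c_n-x_n$. A route is *static* if it is fixed before any demand is seen, and *dynamic* otherwise.

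**Assumptions.** Policies may randomize, and demands are independent of the policy's random draws. Gao et al. also assume that demands are mutually independent, with known distributions supported on compact subsets of $(0,\infty)$. Our positive results need none of these further assumptions. The instances in Theorem 6 and Proposition 8 satisfy all of them.

**Objectives.** The ex-post value of a policy is $\mathbb E[\min_n\beta_n]$. Let $W^\sigma$ be the optimal value on the static route $\sigma$, and let $W^*$ be the optimal value under dynamic routing. Both are computed with knowledge of the demand distribution. The hindsight minimum fill rate is $1\wedge(c/S)$, so
$$W^\sigma\le W^*\le \mathrm{OPT}:=\mathbb E\big[1\wedge (c/S)\big].$$
The *realized ratio* of a policy is
$$R=\frac{\min_n\beta_n}{1\wedge(c/S)}\in[0,1].$$
We bound both $\mathbb E[R]$ and $\mathbb E[\ln R]$. The second criterion heavily penalizes a policy that occasionally leaves a node with almost nothing.

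### 2.2. The Ballot-PPA Policy

Give each node an independent *clock* $\tau_i$, uniform on $(0,1)$, and visit the nodes in increasing order of their clocks. At stage $n$, set
$$t_n=\tau_{\sigma_n},\qquad S_n=\sum_{k\le n}d_{\sigma_k},\qquad T_n=\max_{k\le n}\frac{S_k}{t_k},$$
and allocate
$$x_n=\left(\frac{d_{\sigma_n}}{d_{\sigma_n}+(T_n-S_n)}\,c_n\right)\wedge d_{\sigma_n}.$$

Each ratio $S_k/t_k$ extrapolates total demand from the stops seen so far, and $T_n$ is the most pessimistic extrapolation to date. The rule is PPA with $T_n-S_n>0$ in place of the expected future demand. The route is static, and each stage takes constant time.

### 2.3. Basic Properties

It is convenient to analyze the *uncapped run*, which starts with one unit of supply and omits the cap $d_{\sigma_n}$. With $S_0=0$ and $y_1=1$, it allocates $r_nd_{\sigma_n}$ at stage $n$, where
$$r_n=\frac{y_n}{T_n-S_{n-1}},\qquad y_{n+1}=y_n-r_nd_{\sigma_n}.$$
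Define
$$P_n=r_nT_n,\qquad Z_n=\frac{S_n}{T_n}\in(0,t_n],\qquad Y=r_NS=P_NZ_N .$$
Here $Z_N$ is the accuracy of the final forecast, and $P_N$ accounts for the cost of revising earlier forecasts.

**Lemma 1 (Common Share).** *For every demand vector and every vector of distinct clocks:*

*(a) The uncapped run spends at most one unit and gives every node $i$ at least $Yd_i/S$. Moreover, $0<Y\le1$.*

*(b) Ballot-PPA has $R\ge Y$ for every capacity $c$.*

*(c) We have $(P_1,Z_1)=(1,t_1)$. With $a=d_{\sigma_{n+1}}/S_{n+1}$ and $s=t_{n+1}$, the next state is $(P_{n+1},Z_{n+1})=U_{a,s}(P_n,Z_n)$, where*
$$U_{a,s}(p,z)=\begin{cases}\left(p,\ \dfrac z{1-a}\right), & z\le(1-a)s,\\[3mm] \left(p\,\dfrac{1-z}{1-(1-a)s},\ s\right), & z>(1-a)s.\end{cases}$$

Fix the demands. For a nonempty set $B\subseteq[N]$ and $t\in(0,1]$, let $\mathbb E_{B,t}$ denote expectation for the uncapped run on the nodes of $B$ alone, with independent clocks uniform on $(0,t)$. Write $(P,Z)$ for the final state of this run.

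**Lemma 2 (Ballot Property).** *Under $\mathbb E_{B,t}$, the variable $Z$ is uniform on $(0,t)$.*

The accuracy of the forecast therefore has the same distribution on every instance. The remaining task is to control $P$ and its dependence on $Z$.

## 3. Performance Guarantees under a Random Route

Our main result is the following.

**Theorem 3 (Prophet Inequality with Routing).** *For every $N$, every capacity $c>0$ and every fixed vector of positive demands, Ballot-PPA satisfies*
$$\text{(a)}\quad \mathbb E[R]\ge\mathbb E[Y]\ge1-\frac2e,\qquad\qquad\text{(b)}\quad \mathbb E[\ln R]\ge\mathbb E[\ln Y]\ge-\frac{\pi^2}6 .$$

*Proof sketch.* We condition on the last node visited and use induction on the set of nodes. For (b), the expected logarithmic loss caused by the last node is convex in its share of the demand. The total loss is therefore largest when one node holds nearly all of the demand.

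For (a), we show that $P$ behaves like at least $e^{-Z}$ when tested against any function $\phi(Z)\ge0$ with $\phi(z)/z$ non-increasing. This statement alone is too weak to carry the induction at late clocks. We strengthen it by a term that measures how evenly demand is spread. The term stores the slack available at early clocks and releases it at late ones. Taking $\phi(z)=z$ gives $\int_0^1ze^{-z}dz=1-2/e$. ∎

**Remark.** The constant in (a) is exact for this policy. Take $c=1$ and $d_i=M^i$, so that $R=Y$, and let $M\to\infty$. By Lemma 1(c), $Y$ tends to $\tau_N\prod(1-\tau_j)$. The product is over the nodes visited before node $N$ whose demand was the largest seen so far. Their clocks are the successive lower records of $\tau_N,\tau_{N-1},\dots$. Given $\tau_N=t$, as $N\to\infty$ these records form a Poisson process of intensity $ds/s$ on $(0,t)$. The product then has mean $e^{-t}$, so $\mathbb E[R]\to1-2/e$.

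Since Theorem 3 holds for each demand vector, it applies under arbitrary correlation.

**Corollary 4 (Static Routes Suffice).** *For every joint distribution of positive demands and every $c>0$, Ballot-PPA has value at least $(1-2/e)\,\mathrm{OPT}$. Moreover,*
$$\max_\sigma W^\sigma\ge(1-2/e)\,\mathrm{OPT}\ge(1-2/e)\,W^*.$$

Lemma 1(a) gives all nodes a common fraction of their proportional shares, so the result extends beyond max-min fairness. In the model of Dütting et al. (2026), agent $i$ reveals a value $v_i$, receives $b_i\ge0$ from a unit budget, and obtains utility $b_iv_i$. The $\alpha$-fair welfare is the power mean of order $1-\alpha$ of the utilities. For $\alpha=\infty$ it is their minimum.

**Corollary 5 ($\alpha$-Fair Welfare).** *Fix $\alpha\in(0,\infty]$. Suppose $N$ agents with arbitrary fixed positive values arrive in uniformly random order. There is a policy, knowing only $N$ and $\alpha$, whose expected $\alpha$-fair welfare is at least $1-2/e$ times the hindsight optimum.*

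## 4. Limits under Dynamic Routing

The next result shows that the constant $1-2/e$ cannot be improved by much.

**Theorem 6 (Upper Bound for I.I.D. Demands).** *Let*
$$J(t)=\frac{1-(1-t)^{1-t}}t+\int_0^t\frac{1-(1-x)^{1-t}}x\,dx,\qquad \bar\rho=\exp\left(\gamma-1-\int_0^1J(t)\,dt\right).$$
*Then $\bar\rho<0.307$. For every $\eta>0$, there is an instance with i.i.d. demands, supported on a compact subset of $(0,\infty)$, for which $W^*\le(\bar\rho+\eta)\,\mathrm{OPT}$.*

The instance has gamma demands whose sum is exponential with a large mean. Every order of magnitude of total demand, over a wide range, then contributes about equally to OPT. Routing cannot help because the nodes are identical.

For the logarithmic criterion, the upper and lower bounds coincide.

**Theorem 7 (Exact Logarithmic Optimality).** *For every $\eta>0$, there is an instance with exchangeable, correlated demands, supported on a compact subset of $(0,\infty)$, on which every policy has $\mathbb E[\ln R]\le-\pi^2/6+\eta$. This includes policies that know the distribution and route dynamically.*

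Together with Theorem 3(b), this gives
$$\sup_{\text{policies}}\ \inf_{N,\,c,\,d}\ \mathbb E[\ln R]=-\frac{\pi^2}6,$$
and Ballot-PPA attains the supremum.

## 5. Restricted Routing Policies

### 5.1. Decreasing Coefficient of Variation

Gao et al. (2026) ask for performance bounds for the decreasing-CV route. In the worst case, it is no better than an imposed route.

**Proposition 8 (Worst Case of Decreasing CV).** *Every static route satisfies $W^\sigma\ge\mathrm{OPT}/N$. For every $N\ge2$ and $\eta>0$, there is an instance with independent two-point demands and distinct CVs in which the decreasing-CV route $\sigma$ and its reverse $\sigma'$ satisfy $W^\sigma\le(1/N+\eta)\,W^{\sigma'}$.*

Here and in Section 4, the hard instances have very scarce supply and demands that span many orders of magnitude. They do not conflict with the good performance that Gao et al. observe for the CV rule on mildly varying demands.

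### 5.2. Few Laps of a Prescribed Tour

Fix a tour that starts and ends at the depot. A *$k$-lap route* follows this tour $k$ times and stops at each node on exactly one lap. Its length is at most $k$ times that of the tour.

**Theorem 9 (Few Laps Suffice).** *Let $N\ge2$ and $k\ge1$. For every tour, there is a randomized policy with a static $k$-lap route that uses no distributional information and satisfies*
$$\mathbb E[R]\ge\frac2{27k}\,N^{-1/(2^k-1)}$$
*for every capacity and every fixed vector of positive demands. If $N\le2^{2^k+k-1}$, there is such a policy with $\mathbb E[R]\ge1/108$.*

A second lap thus improves the guarantee from order $1/N$ to order $N^{-1/3}$. Early laps serve small random samples of the nodes, and these samples provide the forecasts for later laps. We have not optimized the constants.

## 6. Conclusion

Control of the route raises the worst-case fraction of the hindsight minimum fill rate from $1/N$ to a constant. A random static route and a simple forecast achieve this without any model of demand. The resulting policy is exactly minimax optimal for the logarithmic criterion.

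We have not determined the best constant for the ex-post value itself. It lies between $1-2/e$ and $\bar\rho$, both for known independent demands and for arbitrary unknown demands, and the two answers may differ. It also remains open whether a bounded number of laps can give a constant guarantee.

## Appendix A. Proof of Basic Properties in Section 2.3

**Proof of Lemma 1.** (a) Since $T_n>S_n$, induction gives $y_{n+1}=r_n(T_n-S_n)>0$. The run therefore spends less than one unit. Also,
$$r_{n+1}=r_n\,\frac{T_n-S_n}{T_{n+1}-S_n}\le r_n.\tag{1}$$
Hence node $i$ receives at least $r_Nd_i=Yd_i/S$. Summing over $i$ gives $Y\le1$.

(b) Ballot-PPA has $c_{n+1}\ge c_n(T_n-S_n)/(T_n-S_{n-1})$, and $y_n$ satisfies the same recursion with equality. Thus $c_n\ge cy_n$, and
$$\beta_n\ge1\wedge(cr_n)\ge1\wedge(Yc/S)\ge Y\,\big(1\wedge(c/S)\big).$$

(c) The initial state follows from $r_1=1/T_1$ and $T_1=S_1/t_1$. By (1),
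$$P_{n+1}=P_n\,\frac{1-S_n/T_n}{1-S_n/T_{n+1}}.$$
We have $S_n=(1-a)S_{n+1}$. So $T_{n+1}=T_n$ exactly when $Z_n\le(1-a)s$, and in that case $Z_{n+1}=Z_n/(1-a)$. Otherwise $T_{n+1}=S_{n+1}/s$, which gives $Z_{n+1}=s$ and $S_n/T_{n+1}=(1-a)s$. ∎

Our inductions all use one identity. Let $|B|=k\ge2$, and write $a_i=d_i/\sum_{j\in B}d_j$ for $i\in B$. Under $\mathbb E_{B,t}$, node $i$ is last and has its clock in $ds$ with probability $s^{k-1}ds/t^k$. Given this, the other clocks are independent and uniform on $(0,s)$. Hence, for every measurable $F\ge0$,
$$t^k\,\mathbb E_{B,t}[F(P,Z)]=\int_0^ts^{k-1}\sum_{i\in B}\mathbb E_{B\setminus i,\,s}\big[F(U_{a_i,s}(P,Z))\big]\,ds.\tag{2}$$
Note that $\sum_ia_i=1$ and $\sum_i(1-a_i)=k-1$.

**Proof of Lemma 2.** The claim is immediate for $k=1$. For $k\ge2$, take a bounded continuous $f\ge0$ and let $I(s)=\int_0^sf$. Apply (2) with $F(p,z)=f(z)$. By induction, the $i$-th expectation on the right equals $[(1-a_i)I(s)+a_isf(s)]/s$. The integrand is therefore
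$$s^{k-2}\big[(k-1)I(s)+sI'(s)\big]=\big(s^{k-1}I(s)\big)'.$$
It follows that $\mathbb E_{B,t}[f(Z)]=I(t)/t$. ∎

## Appendix B. Proof of Performance Guarantees in Section 3

Call $\phi:(0,t]\to[0,\infty)$ *admissible* if it is bounded and continuous and $\phi(z)/z$ is non-increasing. Let $\kappa=e^{-4/5}/4$, and define
$$\Phi_\phi(s)=\int_0^s\phi(z)e^{-z}\,dz,\qquad\Psi_\phi(s)=\kappa\,s(1-s)\int_0^sz\,\phi(z)\,dz.$$
For $0<a<1$ and $0<s<t\le1$, define
$$\phi_{a,s}(z)=\begin{cases}\phi\big(z/(1-a)\big),&0<z\le(1-a)s,\\[1mm] \phi(s)\,\dfrac{1-z}{1-(1-a)s},&(1-a)s<z\le s.\end{cases}$$
If $F(p,z)=p\,\phi(z)$, then $F(U_{a,s}(p,z))=p\,\phi_{a,s}(z)$. The two pieces of $\phi_{a,s}$ agree at their junction, and $\phi_{a,s}(z)/z$ is non-increasing on each. So $\phi_{a,s}$ is admissible on $(0,s]$.

The following lemma is proved in Appendix B.1.

**Lemma 10 (One-Step Inequality).** *If $\phi$ is admissible on $(0,t]$, $0<a<1$ and $0<s<t\le1$, then*
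$$\Phi_{\phi_{a,s}}(s)\ge(1-a)\,\Phi_\phi(s)+as\,\Phi_\phi'(s)+a(1-a)\,\Psi_\phi'(s),\tag{3}$$
$$\Psi_{\phi_{a,s}}(s)\ge(1-a)^2\,\Psi_\phi(s).\tag{4}$$

**Proof of Theorem 3(a).** Define
$$\delta(B)=\sum_{i\in B}a_i(1-a_i)=\sum_{j,l\in B,\ j\ne l}a_ja_l.$$
The quantity $(1-a_i)^2\delta(B\setminus i)$ is the part of the last sum in which neither index equals $i$. Each pair of indices avoids $k-2$ nodes, so for $|B|=k\ge2$,
$$\sum_{i\in B}(1-a_i)^2\,\delta(B\setminus i)=(k-2)\,\delta(B).\tag{5}$$
We prove by induction on $k$ that, for every $t\in(0,1]$ and every admissible $\phi$ on $(0,t]$,
$$\mathbb E_{B,t}[P\phi(Z)]\ge\frac{\Phi_\phi(t)}t+\delta(B)\,\frac{\Psi_\phi(t)}{t^2}.\tag{6}$$

**Base Case:** $k=1$. Here $P=1$, $Z$ is uniform on $(0,t)$, and $\delta(B)=0$. So (6) follows from $e^{-z}\le1$.

**Step Case:** $k-1\to k$. Use (2) with $F(p,z)=p\,\phi(z)$, and apply the induction hypothesis to each $\phi_{a_i,s}$. The integrand in (2) is at least
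$$s^{k-2}\sum_i\Phi_{\phi_{a_i,s}}(s)+s^{k-3}\sum_i\delta(B\setminus i)\,\Psi_{\phi_{a_i,s}}(s).$$
By (3), (4) and (5), this is at least
$$s^{k-2}\big[(k-1)\Phi_\phi+s\Phi_\phi'+\delta(B)\Psi_\phi'\big]+(k-2)s^{k-3}\delta(B)\Psi_\phi=\frac d{ds}\Big[s^{k-1}\Phi_\phi+\delta(B)\,s^{k-2}\Psi_\phi\Big].$$
The last bracket vanishes at $s=0$. Integrating over $(0,t)$ and dividing by $t^k$ proves (6).

Now take $B=[N]$, $t=1$ and $\phi(z)=z$. Since $\Psi_\phi(1)=0$, we obtain $\mathbb E[Y]\ge\int_0^1ze^{-z}dz=1-2/e$. Lemma 1(b) completes the proof. ∎

**Proof of Theorem 3(b).** By Lemmas 1(c) and 2, a last node with share $a$ and clock $s$ increases $-\ln P$ in expectation by
$$G(s,a)=\frac1s\int_{(1-a)s}^s\ln\frac{1-(1-a)s}{1-z}\,dz=\frac1s\int_0^{as}\frac v{1-s+v}\,dv.$$
For the second form, write the logarithm as $\int_{(1-a)s}^zdu/(1-u)$, exchange the integrals, and set $v=s-u$.

The last integrand increases in $v$. So $G(s,\cdot)$ is convex, with $G(s,0)=0$, and
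$$\sum_iG(s,a_i)\le G(s,1)=\sum_{j\ge1}\frac{s^j}{j(j+1)}.$$
Let $\Lambda(t)=\int_0^tG(s,1)\,ds/s$. We claim that $\mathbb E_{B,t}[-\ln P]\le\Lambda(t)$. For $k=1$, the left side is zero. For $k\ge2$, identity (2) and induction give
$$t^k\,\mathbb E_{B,t}[-\ln P]\le\int_0^ts^{k-1}\big[k\Lambda(s)+s\Lambda'(s)\big]ds=t^k\Lambda(t).$$
Finally, $\Lambda(1)=\sum_{j\ge1}1/(j^2(j+1))=\pi^2/6-1$, and $\mathbb E[\ln Z_N]=-1$ by Lemma 2. Hence $\mathbb E[\ln Y]\ge-\pi^2/6$, and Lemma 1(b) applies. ∎

**Proof of Corollary 4.** Multiply Theorem 3(a) by $1\wedge(c/S)$ and average over the demands. This gives the first claim. By Fubini's theorem, some fixed vector of distinct clocks does at least as well as the average. That vector defines a static route and an allocation policy on it. ∎

**Proof of Corollary 5.** By concavity and the first-order conditions, the hindsight optimum is $b_i^*=d_i/S$ with $d_i=v_i^{1/\alpha-1}$. For $\alpha=\infty$, the same formula with $d_i=1/v_i$ equalizes the utilities and is optimal.

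Draw $N$ independent uniform numbers on $(0,1)$, and assign the $n$-th smallest to the $n$-th arrival. Since the arrival order is uniform, the agents' clocks are independent and uniform. The uncapped run on the demands $d_i$ gives $b_i\ge Yb_i^*$ for all $i$. Power means are monotone and homogeneous of degree one, so the welfare is at least $Y$ times the optimum. Apply Theorem 3(a). ∎

### B.1. Auxiliary Lemmas

**Proof of Lemma 10.** Let $z_0=(1-a)s$. A change of variable gives
$$\int_0^sz\,\phi_{a,s}(z)\,dz\ge\int_0^{z_0}z\,\phi\Big(\frac z{1-a}\Big)dz=(1-a)^2\int_0^sz\,\phi(z)\,dz,$$
which proves (4).

For (3), the same change of variable and the identity $(ze^{-z})'=(1-z)e^{-z}$ give
$$\int_0^{z_0}\phi_{a,s}(z)e^{-z}dz=(1-a)\int_0^s\phi(z)e^{-z}e^{az}dz,$$
$$\int_{z_0}^s\phi_{a,s}(z)e^{-z}dz=\phi(s)\,\frac{se^{-s}-z_0e^{-z_0}}{1-z_0}=\phi(s)e^{-s}\left[as-\frac{z_0\,(e^{as}-1-as)}{1-z_0}\right].$$
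We also have
$$\Psi_\phi'(s)=\kappa(1-2s)\int_0^sz\,\phi(z)\,dz+\kappa s^2(1-s)\phi(s).$$
Let $\Delta$ be the left side of (3) minus the right side, divided by $a(1-a)$. Since $1-z_0\ge a$,
$$\Delta\ge\int_0^s\phi(z)\left[e^{-z}\,\frac{e^{az}-1}a-\kappa(1-2s)z\right]dz-\phi(s)\left[se^{-s}\,\frac{e^{as}-1-as}{a^2}+\kappa s^2(1-s)\right].$$
The first bracket is at least $z(e^{-1}-\kappa)\ge0$. Admissibility gives $\phi(z)\ge z\phi(s)/s$ for $z\le s$. Therefore
$$\Delta\ge\frac{\phi(s)}s\left[e^{-s}D-\frac\kappa3\,s^3(4-5s)\right],\tag{7}$$
where
$$D=\int_0^sze^{s-z}\,\frac{e^{az}-1}a\,dz-s^2\,\frac{e^{as}-1-as}{a^2}.$$

Expand $D$ in powers of $a$, using $\int_0^sz^le^{s-z}dz=l!\sum_{m>l}s^m/m!$. This gives $D=\sum_{j\ge0}a^jD_j$, with
$$D_j=(j+2)\sum_{m\ge j+3}\frac{s^m}{m!}-\frac{s^{j+4}}{(j+2)!}.$$
The first coefficient is
$$D_0=\frac{s^3(4-5s)}{12}+2\sum_{m\ge5}\frac{s^m}{m!}.$$
For $j\ge1$, keep the first two terms of the sum and use $s^{j+3}\ge s^{j+4}$:
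$$D_j\ge\frac{s^{j+4}}{(j+4)!}\big[(j+2)(j+5)-(j+3)(j+4)\big]=-\frac{2s^{j+4}}{(j+4)!}.$$
Since $0<a<1$, we get $\sum_{j\ge1}a^jD_j\ge-2\sum_{m\ge5}s^m/m!$. Hence $D\ge s^3(4-5s)/12$.

Substituting this and $\kappa=e^{-4/5}/4$ into (7) yields
$$\Delta\ge\frac{\phi(s)\,s^2}{12}\,(4-5s)\big(e^{-s}-e^{-4/5}\big).$$
The last two factors have the same sign, so $\Delta\ge0$. ∎

## Appendix C. Proof of Impossibility Results in Section 4

**Proof of Theorem 6.** Fix $N\ge2$, and set $\epsilon=1/N$ and $c=1$. Let the demands be i.i.d. with the gamma density
$$f(x)=\frac{x^{\epsilon-1}e^{-x/L}}{\Gamma(\epsilon)L^\epsilon},\qquad x>0.$$
Then $S$ is exponential with mean $L$, so $\mathrm{OPT}=(\ln L+O(1))/L$ as $L\to\infty$. Under any routing policy, each new demand has density $f$ and is independent of the past.

**Step 1: A bound for every policy.** Let $m_n=\min_{k\le n}\beta_k$, with $m_0=1$. At stage $n$, write $t=n\epsilon$ and define $V_n=m_n^t\,c_{n+1}^{1-t}$. Thus $V_N=m_N$ is the objective.

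Suppose $m_{n-1}>0$ and $c_n>0$. Write the demand at stage $n$ as $xc_n/m_{n-1}$ and the allocation as $uc_n$. Then
$$V_n=m_{n-1}^t\,c_n^{1-t}\,\Big(1\wedge\frac ux\Big)^t(1-u)^{1-t}.$$
Over $u\in[0,1]$, this is largest at $u=x\wedge t$. So $V_n\le m_{n-1}^tc_n^{1-t}g_t(x)$, where
$$g_t(x)=\begin{cases}(1-x)^{1-t},&x\le t,\\ (1-t)^{1-t}(t/x)^t,&x>t.\end{cases}$$
For $n\ge2$, integrate against $f$ and bound its exponential factor by one. The change of variable contributes $(c_n/m_{n-1})^\epsilon$, and we obtain
$$\mathbb E[V_n\mid\text{past}]\le L^{-\epsilon}K_nV_{n-1},\qquad K_n=\frac1{\Gamma(\epsilon)}\int_0^\infty g_{n\epsilon}(x)\,x^{\epsilon-1}dx<\infty.$$
This also holds when $m_{n-1}=0$ or $c_n=0$, because then $V_n=0$.

For $n=1$, we keep the exponential factor:
$$\mathbb E[V_1]\le\int_0^\infty g_\epsilon(x)f(x)\,dx=\frac{(1-\epsilon)^{1-\epsilon}\epsilon^\epsilon\ln L+O(1)}{\Gamma(\epsilon)L^\epsilon}.$$
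Here $N$ is fixed and $L\to\infty$. Multiplying the bounds gives
$$\limsup_{L\to\infty}\frac{W^*}{\mathrm{OPT}}\le\rho_N:=\frac{(1-\epsilon)^{1-\epsilon}\epsilon^\epsilon}{\Gamma(\epsilon)}\prod_{n=2}^NK_n.$$

**Step 2: The limit in $N$.** Splitting the integral for $K_n$ at $t=n\epsilon$ gives
$$K_n=\frac{t^\epsilon}{\Gamma(1+\epsilon)}\cdot\frac n{n-1}\cdot\big(1-\epsilon J_\epsilon(t)\big),$$
where
$$J_\epsilon(t)=\frac{1-(1-t)^{1-t}}t+\frac{t-\epsilon}t\int_0^t\frac{1-(1-x)^{1-t}}x\Big(\frac xt\Big)^\epsilon dx.$$
The factors $n/(n-1)$ multiply to $N$, and $\Gamma(\epsilon)=N\,\Gamma(1+\epsilon)$. Hence
$$\rho_N=\frac{(1-\epsilon)^{1-\epsilon}\,(N!/N^N)^{1/N}}{\Gamma(1+\epsilon)^N}\prod_{n=2}^N\big(1-\epsilon J_\epsilon(n\epsilon)\big).$$
Since $0\le1-(1-x)^{1-t}\le x$, the function $J$ is bounded and continuous on $(0,1]$, and $|J_\epsilon(t)-J(t)|\le2\epsilon$ for $t\ge\epsilon$. The product therefore tends to $\exp(-\int_0^1J)$. Also, $(N!/N^N)^{1/N}\to e^{-1}$ and $\Gamma(1+\epsilon)^N\to e^{-\gamma}$. Thus $\rho_N\to\bar\rho$.

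**Step 3: The numerical value.** Expand both powers in $J$ as exponential series, and use
$$\int_0^1\frac{v^l(-\ln v)^k}{1-v}\,dv=k!\sum_{n>l}n^{-k-1}.$$
This gives
$$\int_0^1J=\sum_{k\ge1}(-1)^{k+1}\left(\sum_{n\ge k+1}n^{-k-1}+\frac1{k+1}\sum_{n\ge k+2}n^{-k-1}\right).$$
The terms alternate and decrease in absolute value. To five decimals, the first four are $0.84240$, $-0.09040$, $0.00837$ and $-0.00064$. So $\int_0^1J>0.7597$. With $\gamma<0.5773$, we get $\bar\rho<e^{-1.1824}<0.307$.

**Step 4: Compact support.** Choose $N$ and then $L$ so that $W^*/\mathrm{OPT}<\bar\rho+\eta/2$. Condition each demand on $[\xi,1/\xi]$. As $\xi\to0$, the joint law converges in total variation to the original one. Payoffs lie in $[0,1]$, so both $W^*$ and OPT converge. A sufficiently small $\xi$ gives the required instance. ∎

**Proof of Theorem 7.** Let $\Theta$ be uniform on $[0,L]$, and let $E_1,\dots,E_N$ be independent unit exponentials, independent of $\Theta$. Set $c=1$, $X_i=\Theta-E_i$ and $d_i=1+e^{MX_i}$, where $M>0$.

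Given $\Theta$, the demands are i.i.d. The observed sequence therefore has the same law under every routing policy, and it is independent of the policy's random seed. We index the nodes in the order visited.

Let $n^*$ be the stage with the largest demand. Since $S>1$,
$$\ln R\le\ln x_{n^*}+\ln(S/d_{n^*}).\tag{8}$$
The last term is at most $\ln N$. On the event $\{X_{n^*}>0\}$, it tends to zero almost surely as $M\to\infty$. That event has probability tending to one as $L\to\infty$. For fixed $N$, the expectation of the last term is thus arbitrarily small when $L$ and then $M$ are large.

Let $u_n=x_n/c_n$, with $u_n=0$ if $c_n=0$. Then $x_{n^*}=u_{n^*}\prod_{n<n^*}(1-u_n)$. Let $A_n$ be the event that $X_n=\max_{k\le n}X_k$, which has probability $1/n$. Dropping nonpositive terms gives
$$\ln x_{n^*}\le\sum_{n=1}^N\mathbf 1_{A_n}\Big[\mathbf 1\{n^*=n\}\ln u_n+\mathbf 1\{n^*>n\}\ln(1-u_n)\Big].$$
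Let $p_n=\mathbb P(n^*=n\mid X_1,\dots,X_n)$ and $H(p)=-p\ln p-(1-p)\ln(1-p)$. On $A_n$ we have $n^*\ge n$. Moreover, $p\ln u+(1-p)\ln(1-u)\le-H(p)$ for every $u\in[0,1]$. Conditioning the $n$-th term on the seed and the first $n$ observations yields
$$\mathbb E[\ln x_{n^*}]\le-\sum_{n=1}^N\mathbb E\big[\mathbf 1_{A_n}H(p_n)\big].\tag{9}$$
The right side depends on neither the policy nor $M$.

On $A_n\cap\{X_n\ge0\}$, the posterior density of $w=\Theta-X_n$ is proportional to $e^{-nw}$ on $[0,L-X_n]$. Given $w$, all later observations fall below $X_n$ with probability $e^{-(N-n)w}$. Therefore
$$p_n=\frac nN\cdot\frac{1-e^{-N(L-X_n)}}{1-e^{-n(L-X_n)}}.$$
As $L\to\infty$, both $X_n$ and $L-X_n$ tend to infinity in probability. By bounded convergence, the right side of (9) tends to $-\sum_{n=1}^NH(n/N)/n$.

The function $H(t)/t$ is decreasing and integrable on $(0,1]$. So, as $N\to\infty$,
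$$\sum_{n=1}^N\frac{H(n/N)}n\to\int_0^1\frac{H(t)}t\,dt=\frac{\pi^2}6.$$
Choosing $N$, then $L$, then $M$ large in (8) completes the proof. ∎

## Appendix D. Proof of Routing Results in Section 5

**Proof of Proposition 8.** On any route, allocating $d_i\wedge(c/N)$ to each node gives $R\ge1/N$. This proves the first claim.

For the second claim, let $c=1$ and $M>N$. Node $i$ has the *high* demand $M^{i-1}$ with probability $1-p$ and the *low* demand $\theta_iM^{i-1}$ with probability $p$, where $p=1/M$ and $\theta_i=M^{i-2N-1}$. Its CV is
$$\frac{\sqrt{p(1-p)}\,(1-\theta_i)}{1-p+p\,\theta_i},$$
which is strictly decreasing in $i$. So $\sigma=(1,\dots,N)$.

Let $F_j$ be the event that $j$ is the largest index with high demand. On $F_j$, the minimum fill rate under $\sigma$ is at most $x_j/M^{j-1}$. This event requires all later nodes to be low, which has probability $M^{-(N-j)}$ and is independent of $x_j$. All nodes are low with probability $M^{-N}$. Every policy on $\sigma$ therefore has value at most
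$$M^{-N}+M^{-(N-1)}\sum_j\mathbb E[x_j]\le(1+1/M)\,M^{-(N-1)}.$$

On the reverse route, serve low demands in full until the first high node $j$ appears. Each low demand is at most $M^{-2}$, so this uses at most $N/M^2$ units. The demand of nodes $j,\dots,1$ totals at most $M^{j-1}/(1-1/M)$. All of them can thus be served at the rate $(1-N/M^2)(1-1/M)M^{-(j-1)}$. Since $\mathbb P(F_j)=(1-1/M)M^{-(N-j)}$,
$$W^{\sigma'}\ge N\,(1-N/M^2)(1-1/M)^2\,M^{-(N-1)}.$$
Letting $M\to\infty$ proves the claim. ∎

**Proof of Theorem 9.** Take numbers $1=q_0>q_1>\dots>q_k>0$ with $q_k\le1/N$, and set
$$Q=\sum_{j=0}^{k-1}\frac{q_j^2}{q_{j+1}}\ge1.$$
We construct a policy with $\mathbb E[R]\ge2/(27Q)$.

**Step 1: The policy.** Draw clocks as in Section 2.2, and write $S(q)=\sum_{i:\tau_i\le q}d_i$. Node $i$ has class $k-1$ if $\tau_i\le q_{k-1}$. It has class $j\le k-2$ if $q_{j+1}<\tau_i\le q_j$. Successive laps serve the classes $k-1,\dots,0$.

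Let $C_j$ be the demand observed before the lap of class $j$. Thus $C_{k-1}=0$, and $C_j=S(q_{j+1})$ for $j\le k-2$. Give a node $i$ of class $j$ the amount $cw_i/(3Q)$, truncated at its demand and at the remaining capacity, where
$$w_i=\frac{q_j\,d_i}{C_j+d_i}.$$

**Step 2: Fill rates.** Define $T_N$ and $Z_N$ from the clock order, as in Section 2. Then $C_j+d_i\le S(q_j)\le q_jT_N$, so $w_i\ge Z_Nd_i/S$. On the event $\mathcal G=\{\sum_iw_i\le3Q\}$, the remaining capacity never reduces an allocation. Hence $R\ge Z_N/(3Q)$ on $\mathcal G$.

**Step 3: Expected spending.** Class $k-1$ contributes at most $Nq_{k-1}^2\le q_{k-1}^2/q_k$ to $\mathbb E[\sum_iw_i]$.

For $j\le k-2$, let $C^{-i}$ be the total demand of the nodes other than $i$ whose clocks are at most $q_{j+1}$. It is independent of $\tau_i$. So class $j$ contributes at most
$$q_j^2\sum_i\mathbb E\left[\frac{d_i}{C^{-i}+d_i}\right]=\frac{q_j^2}{q_{j+1}}\,\mathbb E\left[\sum_{i:\,\tau_i\le q_{j+1}}\frac{d_i}{S(q_{j+1})}\right]\le\frac{q_j^2}{q_{j+1}}.$$
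Thus $\mathbb E[\sum_iw_i]\le Q$, and Markov's inequality gives $\mathbb P(\mathcal G)\ge2/3$. By Lemma 2, $Z_N$ is uniform on $(0,1)$, so
$$\mathbb E[Z_N\mathbf 1_{\mathcal G}]\ge\int_0^{2/3}z\,dz=\frac29.$$
It follows that $\mathbb E[R]\ge2/(27Q)$.

**Step 4: The schedule.** The choice $q_j=N^{-(2^j-1)/(2^k-1)}$ gives $Q=kN^{1/(2^k-1)}$, which proves the first bound. If $N\le2^{2^k+k-1}$, take $q_j=2^{-(2^j+j-1)}$. Then $q_k\le1/N$ and $q_j^2/q_{j+1}=2^{2-j}$. So $Q<8$ and $\mathbb E[R]\ge1/108$. ∎
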